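# A Sharp Dimension Condition for the Solvability of Generalized Mixed Weak Vector Variational–Hemivariational Inequalities with Nonconvex-Valued Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized Stampacchia mixed weak vector variational–hemivariational inequalities (in short, GSMWVVHIs) with $p$ criteria on a closed convex set of finite dimension $d$. The operators are upper semicontinuous and have nonempty compact values, which need not be convex. No monotonicity is assumed. Under the semicontinuity and convexity hypotheses of Upadhyay, Sain and Stancu-Minasian and a weaker coercivity condition, we prove that a solution exists whenever certain sets, on which all the operators have non-acyclic values simultaneously, have small dimension. Moreover, one connected set of solutions meets the solution set of every subproblem satisfying the same dimension condition. The condition is automatic for $p\ge d+1$. For finite-valued operators and $p\le d$, it says that the relative interior points at which all the operators are multivalued form a set of dimension less than $d-p$. When the singular sets are confined to prescribed semialgebraic sets, our dimension bounds are necessary and sufficient for all such problems to be solvable. In particular, the existence theorem of the above authors holds as stated exactly when $p\ge d+1$. We apply the results to electricity generation planning with discrete surcharges.

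**Keywords:** vector variational–hemivariational inequalities; nonconvex-valued operators; existence results; connected components; joins; Leray spectral sequence

**MSC:** 47J20; 47H04; 49J53; 55M20

## 1. Introduction

Variational inequalities go back to Hartman and Stampacchia [1]. Giannessi [2] formulated them for several criteria, and Panagiotopoulos [3] added nonsmooth nonconvex potentials. Recently, Upadhyay, Sain and Stancu-Minasian [4] combined these features in the GSMWVVHI. This problem involves a closed convex set $\mathcal S\subseteq\mathbb R^n$ of dimension $d$ and set-valued operators $T_1,\dots,T_p$. It asks for a point $\hat z$ and vectors $\hat v_j\in T_j(\hat z)$ that satisfy a vector inequality for every test point $y\in\mathcal S$.

The main result of [4], its Theorem 1, asserts solvability without monotonicity and without any condition on the shape of the sets $T_j(z)$. However, the KKM argument used there produces vectors $\hat v_j$ that depend on $y$. We show that the assertion itself fails when $p\le d$.

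Vectors independent of $y$ are usually obtained from convexity, through scalarization or a minimax theorem (see [5,6]). The Eilenberg–Montgomery theorem [7] and its relatives allow contractible or acyclic values (see [8,9]). The closest result to ours that we know is the fixed point theorem of Connelly [10]. It concerns a single set-valued self-map $T$ of a $d$-ball with closed graph, and it requires only that
$$\dim\{z:\widetilde H^q(T(z))\ne0\}\le d-q-2 .$$
Connelly also showed that these bounds are optimal. Conditions of this type originate in Sklyarenko's extension [11] of the Vietoris–Begle theorem. They exclude even an operator that jumps between two values across a hyperplane.

Two other lines of work are relevant. The colorful theorems of Bárány [12] and Gale [13] choose one object from each of $d+1$ families. Their topological extensions, such as those of Kalai and Meshulam [14] and Soberón [15], exploit the connectivity of joins and related complexes. Bárány and Karasev [16] reduce the number of colors under connectedness assumptions. As for the structure of solution sets, Hieu [17] proved that a nonempty bounded weak solution set of a continuous monotone vector variational inequality is connected. For continuous single-valued operators on a compact convex set, a connected set of solutions can be obtained by applying Browder's continuation theorem [18,19] to the scalarized problems. In our setting the scalar problems may have no solutions.

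The contributions of this paper are as follows.

- **(a)** Under semicontinuity, diagonal quasiconvexity and a boundary condition, we prove existence under a dimension condition that involves only the *common* singularities of the operators (Theorems 1 and 2). For $p=1$ it is Connelly's condition, and for $p\ge d+1$ it always holds. It can hold when every individual operator violates Connelly's condition (Example 1).
- **(b)** Under the same hypotheses, one compact connected set of solutions meets the solution sets of all subproblems that satisfy the dimension condition. This also strengthens, for all $p$ and $d$, the version of [4, Theorem 1] in which the vectors may depend on $y$ (Corollary 2).
- **(c)** On every closed convex set, our bounds characterize the semialgebraic singular sets that guarantee solvability (Theorem 3).

Section 2 contains the topological tools. Section 3 proves the existence results, and Section 4 proves their sharpness. Section 5 gives an application, and Section 6 concludes the paper.

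## 2. Notations and Mathematical Preliminaries

We write $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{gph}$ for the convex hull, affine hull, relative interior and graph. The unit simplex of $\mathbb R^m$ is $\Delta_m$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. For $w\in\mathbb R^p$, the notation $w\not<0$ means that $w_j\ge0$ for at least one $j$. The symbol $\dim$ denotes covering dimension, with $\dim\emptyset=-1$. It is monotone on subsets of $\mathbb R^n$ and agrees with the usual dimension on convex sets and on semialgebraic sets.

For a locally Lipschitz function $P:\mathbb R^n\to\mathbb R$, the Clarke derivative $P^\circ(z;u)$ is sublinear in $u$ and upper semicontinuous in $(z,u)$ [20].

**Definition 1** (see [4]). A bifunction $F:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is *proper subodd* if $\sum_iF(v,u_i)\ge0$ for every $v$ and every finite family $(u_i)$ with $\sum_iu_i=0$.

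Fix a field $\Bbbk$. We use sheaf (equivalently, Čech) cohomology with coefficients in $\Bbbk$. Reduced cohomology is denoted by $\widetilde H^*$, and cohomology with compact supports by $H_c^*$. The following facts are standard; see Bredon [21, Chapters II and IV].

**Lemma 1.** *Let $X$ and $Y$ be locally compact separable metric spaces.*

1. *If $X$ is compact and $A\subseteq X$ is closed, then $H^*(X,A)\cong H_c^*(X\setminus A)$ naturally.*
2. *$H_c^*(X\times Y)\cong H_c^*(X)\otimes H_c^*(Y)$ as graded vector spaces.*
3. *The functor $H_c^i(X;\cdot)$ commutes with direct limits of sheaves. If $A\subseteq X$ is locally closed and $\Bbbk_A$ is the constant sheaf on $A$ extended by zero, then $H_c^i(X;\Bbbk_A)\cong H_c^i(A)$. This group vanishes for $i>\dim A$.*
4. *Let $\pi:Y\to X$ be continuous and proper. The sheaf $\mathcal H^q=R^q\pi_*\Bbbk$ has stalks $H^q(\pi^{-1}(z))$, and there is a first-quadrant spectral sequence*
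$$\mathsf E_2^{i,q}=H_c^i(X;\mathcal H^q)\Longrightarrow H_c^{i+q}(Y).$$
*The composite $H_c^i(X)\to\mathsf E_2^{i,0}\to H_c^i(Y)$ is $\pi^*$. The edge map $H_c^q(Y)\to\mathsf E_2^{0,q}$ is given by restriction to the fibers.*

**Definition 2.** For a nonempty compact subset $A$ of a Euclidean space, let
$$\sigma(A):=\{k\ge1:\widetilde H^{k-1}(A)\ne0\},\qquad \eta(A):=\min\sigma(A),$$
where $\min\emptyset=\infty$. The set $A$ is *acyclic* if $\sigma(A)=\emptyset$.

Convex sets and contractible sets are acyclic. A set $A$ is connected if and only if $\eta(A)\ge2$. The unit sphere of $\mathbb R^k$ has $\sigma=\{k\}$.

**Definition 3.** The *join* of nonempty compact sets $A_1,\dots,A_m\subseteq\mathbb R^n$ is
$$A_1*\dots*A_m:=\{(\lambda_j,\lambda_ja_j)_{j=1}^m:\lambda\in\Delta_m,\ a_j\in A_j\}.$$

The next lemma is a form of Milnor's formula for joins [22]. A Minkowski sum is empty if one of its summands is empty.

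**Lemma 2.** $\sigma(A_1*\dots*A_m)=\sigma(A_1)+\dots+\sigma(A_m)$.

**Proof.** Put $c(A):=\{(t,ta):t\ge0,\ a\in A\}$. This space is homeomorphic to the complement of $\{1\}\times A$ in the compact contractible set $\{(t,ta):0\le t\le1,\ a\in A\}$. By Lemma 1(1), $H_c^0(c(A))=0$ and $H_c^k(c(A))\cong\widetilde H^{k-1}(A)$ for $k\ge1$.

The map $(t,te)\mapsto te$ is a homeomorphism from $c(A_1*\dots*A_m)$ onto $c(A_1)\times\dots\times c(A_m)$, since $t$ is the sum of the $m$ scalar coordinates of $te$. Now apply Lemma 1(2). $\square$

Part (i) of the following lemma is the Sklyarenko–Connelly argument [10,11]. Part (ii) will be used to obtain connected sets of solutions.

**Lemma 3.** *Let $d\ge1$, and let $K\subseteq\mathbb R^d$ be compact and convex with interior $U\neq\emptyset$. Let $\pi:E\to K$ be a continuous surjection from a compact metric space such that*
$$\dim\{z\in U:\widetilde H^q(\pi^{-1}(z))\ne0\}\le d-q-2,\qquad q=0,\dots,d-1 .$$
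*Then:*

*(i) The map $\pi^*:H^d(K,\partial K)\to H^d(E,\pi^{-1}(\partial K))$ is injective.*

*(ii) Its image contains every class whose restriction to $\pi^{-1}(z)$ vanishes for all $z\in U$.*

**Proof.** Let $\mathcal F$ be a sheaf of $\Bbbk$-vector spaces on $U$ whose stalks vanish outside a set $M$. We claim that
$$H_c^i(U;\mathcal F)=0\quad\text{for } i>\dim M. \tag{1}$$
If $\mathcal F$ is generated by one section $\xi$ over an open set $W$, then $\mathcal F\cong\Bbbk_A$, where $A=\{z\in W:\xi_z\ne0\}$. This set is closed in $W$ and contained in $M$, so Lemma 1(3) gives (1). If $\mathcal F$ is generated by finitely many local sections, (1) follows by induction from the long exact sequence of the subsheaf generated by one of them. In general, $\mathcal F$ is the direct limit of its finitely generated subsheaves, and Lemma 1(3) applies again.

Consider the spectral sequence of the proper map $\pi:\pi^{-1}(U)\to U$. The fibers are nonempty, so the constant sheaf $\Bbbk$ embeds in $\mathcal H^0$. The quotient has stalks $\widetilde H^0(\pi^{-1}(z))$. By (1), its groups $H_c^{d-1}$ and $H_c^d$ vanish. Hence $H_c^d(U)\to\mathsf E_2^{d,0}$ is an isomorphism. Also by (1),
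$$\mathsf E_2^{d-1-q,\,q}=\mathsf E_2^{d-q,\,q}=0,\qquad 1\le q\le d-1. \tag{2}$$

Every differential into position $(d,0)$ starts at a position $(d-1-q,q)$ with $1\le q\le d-1$. Thus $\mathsf E_2^{d,0}=\mathsf E_\infty^{d,0}$ embeds in $H_c^d(\pi^{-1}(U))$. With Lemma 1(1), this proves (i).

The kernel of the edge map $H_c^d(\pi^{-1}(U))\to\mathsf E_2^{0,d}$ has a filtration with quotients $\mathsf E_\infty^{d-q,q}$, $0\le q\le d-1$. By (2), this kernel equals $\mathsf E_\infty^{d,0}$, which is the image of $\pi^*$. This proves (ii). $\square$

## 3. Existence Results for GSMWVVHIs

From now on, $\mathcal S\subseteq\mathbb R^n$ is nonempty, closed and convex, $d:=\dim\mathcal S$, and $I:=\{1,\dots,p\}$. As in [4], the data are a vector $\Theta\in\mathbb R^n$ and, for each $j\in I$:

- a set-valued map $T_j:\mathcal S\rightrightarrows\mathbb R^n$;
- a bifunction $F_j:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with $F_j(\cdot,0)=0$;
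- a continuous $\psi_j:\mathcal S\times\mathcal S\to\mathbb R$ and a lower semicontinuous $g_j:\mathcal S\to\mathbb R$;
- a locally Lipschitz $P_j:\mathbb R^n\to\mathbb R$.

Put
$$\begin{aligned}\Phi_j(z,v,y):={}&F_j(v,y-z)-\langle\Theta,y-z\rangle+\psi_j(z,y)-\psi_j(z,z)\\&+g_j(y)-g_j(z)+P_j^\circ(z;y-z).\end{aligned}\tag{3}$$

**(GSMWVVHI):** Find $\hat z\in\mathcal S$ for which there exist $\hat v_j\in T_j(\hat z)$ $(j\in I)$ with
$$\big(\Phi_j(\hat z,\hat v_j,y)\big)_{j\in I}\not<0\quad\text{for all }y\in\mathcal S. \tag{4}$$

For $\emptyset\ne J\subseteq I$, let $\operatorname{Sol}(J)$ be the solution set of the subproblem obtained by replacing $I$ with $J$. If the vectors $\hat v_j$ in (4) are allowed to depend on $y$, we call $\hat z$ a *pointwise solution*.

We first treat (4) for arbitrary functions $\Phi_j:\operatorname{gph}T_j\times\mathcal S\to\mathbb R$, not necessarily of the form (3), under the following assumptions.

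- **(A1)** Each $T_j$ has nonempty values and closed graph, and maps bounded sets to bounded sets.
- **(A2)** For all $j\in I$ and $y\in\mathcal S$, the set $\{(z,v)\in\operatorname{gph}T_j:\Phi_j(z,v,y)<0\}$ is open in $\operatorname{gph}T_j$.
- **(A3)** For all $j\in I$ and $(z,v)\in\operatorname{gph}T_j$, we have $z\notin\operatorname{co}\{y\in\mathcal S:\Phi_j(z,v,y)<0\}$.
- **(A4)** There is a compact convex set $K\subseteq\mathcal S$, whose interior $K_0$ in the topology of $\mathcal S$ is nonempty, with the following property. For every $z\in K\setminus K_0$ and every choice of $v_j\in T_j(z)$ $(j\in I)$, some $y\in K$ satisfies $\Phi_j(z,v_j,y)<0$ for all $j\in I$.

Assumption (A1) says that $T_j$ is upper semicontinuous with nonempty compact values. Assumption (A3) is diagonal quasiconvexity in the sense of Zhou and Chen [23]. If $\mathcal S$ is compact, then (A4) holds with $K=\mathcal S$.

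**Definition 4.** Assume (A1). For $\emptyset\ne J\subseteq I$ and $s\ge1$, the *singular set of order $s$* is
$$\Sigma_s(J):=\Big\{z\in\operatorname{ri}\mathcal S:\ s\in\sum_{j\in J}\sigma(T_j(z))\Big\}.$$
We call $J$ *thin* if
$$\dim\Sigma_s(J)<d-s,\qquad s=1,\dots,d. \tag{5}$$

A point can belong to $\Sigma_s(J)$ only if none of the sets $T_j(z)$, $j\in J$, is acyclic. Moreover, $\Sigma_s(J)=\emptyset$ for $s<|J|$.

Under (A1)–(A4), put
$$\Gamma_j:=\{(z,v):z\in K,\ v\in T_j(z)\},\qquad Z_J:=\operatorname{Sol}(J)\cap K .$$
By (A1), the tuples $(z,(v_j)_{j\in J})$ with $(z,v_j)\in\Gamma_j$ form a compact set. By (A2), those that solve the subproblem form a closed subset. Hence $Z_J$ is compact. Since all values are nonempty, $Z_J\subseteq Z_I$.

The next lemma replaces the functions $\Phi_j$ by linear ones, for all subproblems at once. It is important that $a_j$ does not depend on the vectors chosen for the other criteria.

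**Lemma 4.** *Assume (A1)–(A4). For each nonempty $J\subseteq I$, let $Q_J\subseteq K\setminus Z_J$ be compact, possibly empty. Then there are continuous maps $a_j:\Gamma_j\to\mathbb R^n$ $(j\in I)$ such that, for every $J$, every $z\in Q_J$ and all $v_j\in T_j(z)$ $(j\in J)$, some $y\in K$ satisfies*
$$\langle a_j(z,v_j),y-z\rangle<0\quad\text{for all }j\in J. \tag{6}$$

**Proof.** For $y\in\mathcal S$, put $W(y):=K$ if $y\in K$, and $W(y):=K_0$ otherwise. By (A2), the set
$$O_j(y):=\{(z,v)\in\Gamma_j:z\in W(y),\ \Phi_j(z,v,y)<0\}$$
is open in $\Gamma_j$.

Fix $J$, $z\in Q_J$ and $v_j\in T_j(z)$ $(j\in J)$. There is $y\in\mathcal S$ with $(z,v_j)\in O_j(y)$ for all $j\in J$. For $z\in K_0$, this holds because $z\notin\operatorname{Sol}(J)$. For $z\notin K_0$, it follows from (A4) after choosing the remaining $v_j$ arbitrarily. For $j\in J$, choose a compact neighborhood $L_j\subseteq O_j(y)$ of $(z,v_j)$ in $\Gamma_j$. For $j\notin J$, put $L_j:=\emptyset$.

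For each $J$, the tuples just considered form a compact set. We therefore obtain finitely many points $y^1,\dots,y^N\in\mathcal S$ and compact sets $L_j^l\subseteq O_j(y^l)$ such that every such tuple, for every $J$, has an index $l$ with
$$(z,v_j)\in L_j^l\quad\text{for all }j\in J. \tag{7}$$

For $\gamma=(z,v)\in\Gamma_j$, define the convex set
$$A_j(\gamma):=\{a\in\mathbb R^n:\langle a,y^l-z\rangle<0\text{ for every }l\text{ with }\gamma\in L_j^l\}.$$
By (A3), $z$ is not in the convex hull of the finitely many $y^l$ with $\gamma\in L_j^l$. Strict separation shows that $A_j(\gamma)\ne\emptyset$. For fixed $a$, the set
$$\{\gamma:a\in A_j(\gamma)\}=\bigcap_{l=1}^N\Big((\Gamma_j\setminus L_j^l)\cup\{(z,v)\in\Gamma_j:\langle a,y^l-z\rangle<0\}\Big)$$
is open. Following Browder [24], cover $\Gamma_j$ by finitely many of these sets and average the corresponding vectors $a$ with a subordinate partition of unity. This gives a continuous map $a_j$ with $a_j(\gamma)\in A_j(\gamma)$ for all $\gamma$.

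Given a tuple as in the statement, choose $l$ as in (7). Then $\langle a_j(z,v_j),y^l-z\rangle<0$ for all $j\in J$. Moreover, $y^l\in K$ or $z\in K_0$. In either case, $y:=z+t(y^l-z)$ belongs to $K$ for small $t>0$, and it satisfies (6). $\square$

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A4), and let $I$ be thin. Then problem (4) has a solution in $K$. Moreover, some connected component of the compact set $\operatorname{Sol}(I)\cap K$ meets $\operatorname{Sol}(J)$ for every thin $J\subseteq I$.*

**Proof.** If $d=0$, then (A3) shows that the only point of $\mathcal S$ solves every subproblem. Let $d\ge1$. Since $K_0\ne\emptyset$, we have $\operatorname{aff}K=\operatorname{aff}\mathcal S$ and $U:=\operatorname{ri}K\subseteq\operatorname{ri}\mathcal S$. After translating the variables $z$ and $y$, we may assume that $0\in U$. We identify $\operatorname{aff}K$ with $\mathbb R^d$ and write $\partial K=K\setminus U$.

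Suppose that no component of $Z_I$ meets $Z_J$ for all thin $J$. This includes the case $Z_I=\emptyset$. We derive a contradiction in four steps.

**Step 1. We split the solution set.** In a compact metric space, each component is the intersection of the clopen sets containing it [25, Theorem 6.1.23]. By compactness, each component of $Z_I$ therefore lies in a clopen subset of $Z_I$ that misses $Z_J$ for some thin $J$. Taking a finite subcover and making it disjoint, we get
$$Z_I=C_1\sqcup\dots\sqcup C_r,\qquad r\ge0,$$
where each $C_i$ is nonempty, compact and disjoint from $Z_{J_i}$ for some thin $J_i$. Necessarily $J_i\ne I$.

Choose sets $V_i\supseteq C_i$, open in $K$, with pairwise disjoint closures and $\overline V_i\cap Z_{J_i}=\emptyset$. Let $a_1,\dots,a_p$ be the maps given by Lemma 4 for
$$Q_I:=K\setminus\bigcup_{i=1}^rV_i,\qquad Q_J:=\bigcup_{i:\,J_i=J}\overline V_i\quad(J\ne I).$$

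**Step 2. We form the fiberwise join.** Consider the compact set
$$E:=\{(z,(\lambda_j,\lambda_jv_j)_{j\in I}):z\in K,\ \lambda\in\Delta_p,\ v_j\in T_j(z)\}$$
and its projection $\pi:E\to K$. Put $E^\partial:=\pi^{-1}(\partial K)$. Let $E_J$ be the closed subset of $E$ on which $\lambda_j=0$ for all $j\notin J$, so that $E_I=E$.

The fiber of $\pi|_{E_J}$ over $z$ is the join of the sets $T_j(z)$, $j\in J$. By Lemma 2, the points of $U$ at which this fiber has $\widetilde H^q\ne0$ form the set $\Sigma_{q+1}(J)\cap U$. Hence Lemma 3 applies to $\pi|_{E_J}$ for every thin $J$.

For $e=(z,(\lambda_j,\lambda_jv_j)_j)\in E$, put
$$a(e):=\sum_{j\in I}\lambda_ja_j(z,v_j),\qquad f(e):=\operatorname{pr}_K(z-a(e)),$$
where $\operatorname{pr}_K$ is the nearest-point projection. The map $a$ is well defined, since $e$ determines $v_j$ whenever $\lambda_j>0$. It is continuous, since the $a_j$ are continuous and bounded.

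The equality $f(e)=z$ means that $\langle a(e),y-z\rangle\ge0$ for all $y\in K$. By (6), $f-\pi$ has no zero on the compact set
$$B:=\pi^{-1}(Q_I)\cup\bigcup_{i=1}^r\big(E_{J_i}\cap\pi^{-1}(\overline V_i)\big).$$
Choose $\tau\in(0,1)$ so close to $1$ that $h:=\pi-\tau f:E\to\mathbb R^d$ has no zero on $B$. Since $\tau K$ is a compact subset of $U$, there is $\delta>0$ such that
$$\|h\|\ge\delta\ \text{ on }B,\qquad\delta<\operatorname{dist}(\tau K,\partial K). \tag{8}$$

**Step 3. We decompose a nonzero cohomology class.** Let $Y$ be the $d$-sphere obtained from $\mathbb R^d$ by collapsing $\{x:\|x\|\ge\delta\}$ to a point $*$. Let $\kappa:\mathbb R^d\to Y$ be the quotient map, and let $u$ generate $H^d(Y,*)$. The closed $\delta$-ball about $0$ lies in $U$, so $\mu:=(\kappa|_K)^*u$ generates $H^d(K,\partial K)$.

For $t\in[0,1]$, the map $t\tau f$ takes values in $\tau K$. By (8), $\kappa\circ(\pi-t\tau f)$ is thus a homotopy of maps $(E,E^\partial)\to(Y,*)$. It follows that $\pi^*\mu=(\kappa\circ h)^*u$.

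Define $\varphi_i:(E,E^\partial)\to(Y,*)$ by
$$\varphi_i:=\kappa\circ h\ \text{ on }\pi^{-1}(\overline V_i),\qquad\varphi_i:=*\ \text{ on }\pi^{-1}(K\setminus V_i).$$
Since $\overline V_i\setminus V_i\subseteq Q_I$, the two formulas agree on the overlap by (8). Hence $\varphi_i$ is continuous.

At each point of $E$, at most one $\varphi_i$ differs from $*$. The $\varphi_i$ therefore define a map into a wedge of $r$ copies of $Y$, whose composite with the folding map onto $Y$ is $\kappa\circ h$. With $\omega_i:=\varphi_i^*u$, we obtain
$$\pi^*\mu=\omega_1+\dots+\omega_r\quad\text{in }H^d(E,E^\partial). \tag{9}$$
If $r=0$, then $\kappa\circ h$ is constant and (9) reads $\pi^*\mu=0$.

**Step 4. We show that every $\omega_i$ vanishes.** On a fiber of $\pi$, the map $\varphi_i$ is either constant or equal to $\kappa\circ h$, which factors through $\mathbb R^d$. Hence $\omega_i$ restricts to zero on every fiber over $U$. Since $I$ is thin, Lemma 3(ii) gives $\omega_i=c_i\pi^*\mu$ for some $c_i\in\Bbbk$.

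By (8), $\varphi_i$ equals $*$ on all of $E_{J_i}$. Restricting to $E_{J_i}$ gives $c_i(\pi|_{E_{J_i}})^*\mu=0$. Since $J_i$ is thin, Lemma 3(i) yields $c_i=0$.

Now (9) gives $\pi^*\mu=0$, which contradicts Lemma 3(i) for the thin set $I$. $\square$

We now specialize Theorem 1 to the functions (3).

**Theorem 2.** *Suppose that the following conditions hold.*

*(i) The maps $T_j$ satisfy (A1).*

*(ii) Each $F_j$ is upper semicontinuous, proper subodd, and positively homogeneous in its second argument.*

*(iii) The functions $g_j$ and $\psi_j(z,\cdot)$ are convex for all $j\in I$ and $z\in\mathcal S$.*

*(iv) There is $R>\operatorname{dist}(0,\mathcal S)$ such that, for every $z\in\mathcal S$ with $\|z\|=R$ and all $v_j\in T_j(z)$ $(j\in I)$, some $y\in\mathcal S$ with $\|y\|\le R$ satisfies $\Phi_j(z,v_j,y)<0$ for all $j\in I$.*

*If $I$ is thin, then GSMWVVHI has a nonempty compact connected set of solutions, of norm at most $R$, that meets $\operatorname{Sol}(J)$ for every thin $J\subseteq I$.*

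**Proof.** For fixed $y$, the function (3) is upper semicontinuous in $(z,v)$. This gives (A2).

Let $z=\sum_i\alpha_iy^i$ with $y^i\in\mathcal S$, $\alpha_i>0$ and $\sum_i\alpha_i=1$. By (ii),
$$\sum_i\alpha_iF_j(v,y^i-z)=\sum_iF_j\big(v,\alpha_i(y^i-z)\big)\ge0 .$$
The function $y\mapsto\Phi_j(z,v,y)-F_j(v,y-z)$ is convex and vanishes at $z$. Hence $\sum_i\alpha_i\Phi_j(z,v,y^i)\ge0$, which gives (A3).

Finally, (iv) gives (A4) with $K=\{z\in\mathcal S:\|z\|\le R\}$. Theorem 1 completes the proof. $\square$

**Remark 1.** Conditions (i)–(iii) are those of [4, Theorem 1]. We understand the compactness assumption made there on $T_j$ to include local boundedness, which its proof uses to extract convergent subsequences.

The coercivity condition of [4] requires a compact set $H\subseteq\mathcal S$ such that the strict inequalities in (iv) can be achieved, with $y\in H$, at *every* $z\in\mathcal S\setminus H$. It implies (iv) for each $R>\max_{x\in H}\|x\|$. Condition (iv) concerns only one sphere.

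**Corollary 1.** *Assume (A1). A nonempty set $J\subseteq I$ is thin in each of the following cases.*

*(a) $|J|\ge d+1$.*

*(b) $\sum_{j\in J}\eta(T_j(z))\ge d+1$ for all $z\in\operatorname{ri}\mathcal S$. This holds if all values are connected and $2|J|\ge d+1$. It also holds if, at each $z$, some $T_j(z)$ with $j\in J$ is acyclic, where $j$ may depend on $z$.*

*(c) $|J|\le d$, every value is a finite union of pairwise disjoint compact convex sets, and*
$$\dim\{z\in\operatorname{ri}\mathcal S:T_j(z)\text{ is nonconvex for all }j\in J\}<d-|J| .$$

*In particular, under (i)–(iv), GSMWVVHI is solvable if one of these cases occurs for $J=I$.*

**Proof.** In cases (a) and (b), $\Sigma_s(J)=\emptyset$ for all $s\le d$. In case (c), $\sigma(T_j(z))$ is empty if $T_j(z)$ is convex and equals $\{1\}$ otherwise. Thus the displayed set is $\Sigma_{|J|}(J)$, and all other singular sets are empty. $\square$

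The next corollary needs no thinness assumption. It covers the coercivity condition in the form used in the proof of [4, Theorem 1]. It shows that pointwise solutions exist for all $p$ and $d$, and that $d+1$ fixed vectors suffice for all test points.

**Corollary 2.** *Assume (A1)–(A4), and suppose that the point $y$ in (A4) can be chosen independently of the vectors $v_j$. Then there is a compact connected set $C$ of pointwise solutions with the following property. For all integers $m_1,\dots,m_p\ge0$ with sum $d+1$, there exist $\hat z\in C$ and sets $M_j\subseteq T_j(\hat z)$ with $|M_j|\le m_j$ such that*
$$\max\{\Phi_j(\hat z,v,y):j\in I,\ v\in M_j\}\ge0\quad\text{for all }y\in\mathcal S .$$

**Proof.** Form a new problem by listing each pair $(T_j,\Phi_j)$ exactly $d+1$ times. It satisfies (A1)–(A4), and its solutions are pointwise solutions of the original problem. By Corollary 1(a), its full index set is thin, and so is each subset containing $m_j$ copies of $j$ for every $j$. Apply Theorem 1. $\square$

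Below, $\operatorname{sgn}t:=\{t/|t|\}$ for $t\ne0$, and $\operatorname{sgn}0:=\{-1,1\}$.

**Example 1.** Let $n\ge3$, $p=2$, $\mathcal S=[-2,2]^n$ and $\Phi_j(z,v,y)=\langle v,y-z\rangle$. Define
$$T_1(z):=z+\operatorname{sgn}(z_1)\,e_1,\qquad T_2(z):=z-e_1-e_2+\operatorname{sgn}(z_1-z_2^2-\dots-z_n^2)\,e_1 .$$
Each operator is two-valued on a hypersurface. Connelly's condition therefore fails for $T_1$, for $T_2$ and for their product.

Neither scalar problem is solvable. A solution for $T_1$ would have some $\xi\in\operatorname{sgn}z_1$ with $z_1=-2\xi$, because $z_1+\xi$ has the sign of $\xi$. A solution for $T_2$ would have $z_2=1$ and $z_3=\dots=z_n=0$, and then $z_1=-2\xi$ for some $\xi\in\operatorname{sgn}(z_1-1)$. Both are impossible.

The two hypersurfaces meet only at the origin, and $0<n-2$. By Corollary 1(c), the vector problem is solvable. One solution is $\hat z=e_2/3$, with $\hat v_1=e_1+e_2/3$ and $\hat v_2=-2\hat v_1$. By Theorem 2, solvability persists for these operators with all other data satisfying (ii) and (iii).

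## 4. Sharpness Analysis for the Dimension Condition

We begin with an elementary example in which the strict inequality in Corollary 1(c) becomes an equality.

**Example 2.** Let $1\le p\le n$, $\mathcal S=[-1,1]^n$, $\Phi_j(z,v,y)=\langle v,y-z\rangle$ and $T_j(z):=\operatorname{sgn}(z_j)\,e_j$. The graphs are compact, and all hypotheses of [4, Theorem 1] hold with $H=\mathcal S$. Given $z\in\mathcal S$ and $v_j=\xi_je_j\in T_j(z)$, put $y:=-\sum_{j\in I}\xi_je_j\in\mathcal S$. Then
$$\langle v_j,y-z\rangle=-1-|z_j|<0\quad\text{for all }j\in I .$$
Thus GSMWVVHI has no solution, although the origin is a pointwise solution. The operators are simultaneously two-valued on a set of dimension exactly $n-p$.

The next theorem shows that such an obstruction can be placed inside any semialgebraic set that violates one of the bounds (5).

**Theorem 3.** *Let $1\le p\le d$, and let $N_p,\dots,N_d$ be semialgebraic sets contained in $\operatorname{ri}\mathcal S$. The following statements are equivalent.*

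*(a) $\dim N_s<d-s$ for $s=p,\dots,d$.*

*(b) Every GSMWVVHI on $\mathcal S$ with $p$ criteria that satisfies (i)–(iv) of Theorem 2 and $\Sigma_s(I)\subseteq N_s$ $(s=p,\dots,d)$ has a solution.*

*If (a) fails, an unsolvable problem can be chosen with $\Phi_j(z,v,y)=\langle v,y-z\rangle$ and with the coercivity condition of [4].*

**Proof.** Since $\Sigma_s(I)=\emptyset$ for $s<p$, Theorem 2 shows that (a) implies (b).

Suppose that $\dim N_s\ge m:=d-s$ for some $s\in\{p,\dots,d\}$. Identify $\operatorname{aff}\mathcal S$ isometrically with $\mathbb R^d$. By cell decomposition [26, Chapter 3], $N_s$ contains a cell of some dimension $m'\ge m$. After a permutation of coordinates, this cell is the graph of a continuous map on a nonempty open subset of $\mathbb R^{m'}$.

Fix $m'-m$ of the free coordinates, move a point of the resulting graph to the origin, and write $z=(x,w)\in\mathbb R^s\times\mathbb R^m$. We obtain $\varepsilon>0$ and a continuous map $\chi:\mathbb R^m\to\mathbb R^s$ such that
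$$\chi(0)=0,\qquad(\chi(w),w)\in N_s\ \text{ for }\|w\|\le\varepsilon,$$
and such that the closed $\varepsilon$-ball lies in the interior of $\mathcal S$. Here $\chi$ is extended beyond $\|w\|\le\varepsilon$ by radial retraction.

Since $s\ge p$, we can write $\mathbb R^s=X_1\oplus\dots\oplus X_p$ as an orthogonal sum with $k_j:=\dim X_j\ge1$. Regard the $X_j$ as subspaces of $\mathbb R^d$, and denote the components of $x$ and $\chi$ by $x^j$ and $\chi^j$. Let $G_j(b):=\{b/\|b\|\}$ for $b\in X_j\setminus\{0\}$, and let $G_j(0)$ be the unit sphere of $X_j$. Define
$$\rho(z):=\max\{\varepsilon-\|z\|,0\},\qquad T_j(z):=z+\rho(z)\,G_j\big(x^j-\chi^j(w)\big).$$
Take $F_j=\langle\cdot,\cdot\rangle$, and let $\Theta$, $\psi_j$, $g_j$ and $P_j$ be zero. Conditions (ii) and (iii) are clear. Condition (i) holds because $G_j$ has closed graph and compact range.

The set $T_j(z)$ is a $(k_j-1)$-sphere if $\|z\|<\varepsilon$ and $x^j=\chi^j(w)$. Otherwise it is a singleton. Hence
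$$\Sigma_s(I)=\{z:\|z\|<\varepsilon,\ x=\chi(w)\}\subseteq N_s,$$
and all other singular sets of $I$ are empty.

If $\|z\|\ge\varepsilon$, then $T_j(z)=\{z\}$ and $\Phi_j(z,z,0)=-\|z\|^2<0$ for all $j$. Such a point is not a solution. This also verifies the coercivity condition of [4], with $H$ the closed $\varepsilon$-ball, and therefore (iv).

Suppose that a point $z$ with $\|z\|<\varepsilon$ is a solution, with vectors $v_j=z+\rho(z)\xi_j$, where $\xi_j\in G_j(x^j-\chi^j(w))$. Since $z$ is an interior point, separation gives $0\in\operatorname{co}\{v_1,\dots,v_p\}$. Thus
$$z+\rho(z)\sum_{j\in I}\lambda_j\xi_j=0\quad\text{for some }\lambda\in\Delta_p .$$
The $\mathbb R^m$-component gives $w=0$. Hence $\chi(w)=0$ and $\xi_j\in G_j(x^j)$. Taking the inner product with $\xi_j$ now gives
$$\|x^j\|+\rho(z)\lambda_j=0\quad\text{for all }j\in I .$$
This is impossible, since $\rho(z)>0$ and $\sum_j\lambda_j=1$. Therefore (b) fails. $\square$

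**Corollary 3.** *Fix $\mathcal S$ and $p$. Every GSMWVVHI on $\mathcal S$ with $p$ criteria that satisfies (i)–(iv) is solvable if and only if $p\ge d+1$. The same holds with the coercivity condition of [4] in place of (iv).*

**Proof.** Sufficiency follows from Corollary 1(a) and Remark 1. For $p\le d$, apply Theorem 3 with $N_d$ a single point of $\operatorname{ri}\mathcal S$ and all other $N_s$ empty. $\square$

**Remark 2.** Theorem 3 characterizes the solvability of a whole class of problems. An individual problem may have solutions even though $I$ is not thin.

## 5. Application to Electricity Generation Planning with Discrete Surcharges

The planning model of [4, Section 5] has $n$ generators, two criteria, and the feasible set
$$\mathcal S=\Big\{z\in\mathbb R^n_+:\sum_{i=1}^nz_i\ge D\Big\},$$
where $D>0$ is the demand. Its bifunctions are
$$F_1(v,u)=\langle v,u\rangle+\alpha_1\|u\|,\qquad F_2(v,u)=\langle v,u\rangle+\alpha_2\|u\|_\infty,\qquad\alpha_1,\alpha_2>0 .$$
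Each $\psi_j(z,y)$ is a positive multiple of $\|y-z\|$, each $g_j$ is a convex quadratic that is nonnegative on $\mathcal S$, and each $P_j$ is globally Lipschitz. The congestion prices are $T_j(z)=\{z/2\}$.

Let $n\ge2$, and add surcharges drawn from a finite tariff list:
$$T_j(z):=z/2+\Pi_j(z),$$
where $\Pi_j:\mathcal S\rightrightarrows\mathbb R^n$ has nonempty values, closed graph and finite range. Several tariffs are available at a switching point, but their averages are not.

**Proposition 1.** *If the interior points of $\mathcal S$ at which both $\Pi_1$ and $\Pi_2$ are multivalued form a set of dimension less than $n-2$, then the planning problem has a solution.*

**Proof.** Conditions (i)–(iii) of Theorem 2 are immediate. Fix $y\in\mathcal S$. Since $g_j\ge0$ on $\mathcal S$, $\Pi_j$ is bounded and $P_j$ is Lipschitz, there is a constant $c$ such that
$$\Phi_j(z,v,y)\le-\tfrac12\|z\|^2+c(1+\|z\|)\quad\text{for all }z\in\mathcal S,\ v\in T_j(z),\ j=1,2 .$$
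Thus (iv) holds for large $R$. Apply Corollary 1(c) with $p=2$ and $d=n$. $\square$

For example, the hypothesis holds if each tariff is multivalued only at finitely many thresholds of the total output $\sum_iz_i$, and the two tariffs have no threshold in common.

## 6. Conclusions and Future Research Directions

Under (A1)–(A4), the bounds (5) on the common singularities of the operators guarantee a solution whose vectors $\hat v_j$ do not depend on the test point. They also yield a connected set of solutions that links all thin subproblems. None of the bounds of orders $p,\dots,d$ can be relaxed.

For $p\ge d+1$, our results establish the assertion of [4, Theorem 1] under weaker hypotheses and with a stronger conclusion. For $p\le d$ that assertion is false, and thinness is an additional hypothesis that is optimal in the sense of Theorem 3.

We have not determined which singular sets guarantee solvability outside the semialgebraic class. It would also be useful to have an algorithm that follows the connected set of solutions from one subproblem to another.
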